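\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Pp}{\mathcal{P}_2}
\newcommand{\Lt}{\mathbb{L}^2}
\newcommand{\Wone}{\mathrm{W}_1}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathbf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Weak Solutions of Master Equations for Monotone\\ Mean Field Games of Controls: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

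\begin{document}
\maketitle

\begin{abstract}
We consider mean field games of controls whose costs are continuous, grow at most quadratically and have Lipschitz gradients, and whose convexity in the control dominates the interaction through the law of the control. Li, Liu, Mou and Wu proved that the master equation has a unique global weak solution if such data are displacement $\lambda$-monotone, or convex and Lasry--Lions monotone. We give a short proof of their theorem. In both regimes, one estimate for approximate equilibria yields existence, uniqueness and $\Wone$-Lipschitz stability for the Pontryagin system. A translation by the noise then reduces the weak formulation to a verification identity. The proof uses no mollification of the data, no classical solutions and no patching in time. Without monotonicity, the same identity shows that vectorial weak solutions are exactly the Lipschitz solutions. When there is no idiosyncratic noise, we also identify them, at the level of spatial gradients, with the Hilbert space monotone solutions.
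\end{abstract}

\noindent\textbf{MSC codes.} 35Q89, 49N80, 60H30, 91A16, 93E20.

\section{Introduction}
\subsection{Background}
Mean field games go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. In a mean field game of controls (MFGC), the cost of a player depends on the joint distribution $\rho$ of the states and controls in the population. The equilibrium value $V(t,x,\mu)$ formally solves the master equation
\begin{equation}\label{master}
\begin{gathered}
\partial_tV+\frac{\widehat\sigma^2}{2}\tr\partial_{xx}V+H(x,\partial_xV,\rho)+\mathcal MV=0,\qquad V(T,\cdot,\cdot)=G,\\
\rho=\big(id,\partial_pH(\cdot,\partial_xV(t,\cdot,\mu),\rho)\big)\#\mu .
\end{gathered}
\end{equation}
The constants $\sigma,\sigma_0\ge0$ measure the idiosyncratic and the common noise, $\widehat\sigma^2=\sigma^2+\sigma_0^2$, and
\begin{align*}
\mathcal MV={}&\int\Big[\tr\Big(\frac{\widehat\sigma^2}{2}\partial_{y\mu}V+\sigma_0^2\partial_{x\mu}V\Big)+\partial_\mu V\cdot\partial_pH\big(y,\partial_xV(t,y,\mu),\rho\big)\Big]\mu(\mathrm dy)\\
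&+\frac{\sigma_0^2}{2}\iint\tr\partial_{\mu\mu}V\,\mu(\mathrm dy)\mu(\mathrm dy').
\end{align*}

Global solutions are usually obtained under a monotonicity condition. For games without interaction through the controls, see \cite{CDLL,CD} for Lasry--Lions monotonicity and \cite{Ahuja,GMMZ} for displacement monotonicity. For MFGC, Mou and Zhang \cite{MZ22} studied the propagation of these conditions, and classical solutions were constructed in \cite{LLMS,JM}. Data that are only Lipschitz in the measure call for other notions, such as the weak solutions of \cite{MZ24}, the Lipschitz solutions of \cite{BLL} and the monotone solutions of \cite{Ber21,CS}.

\subsection{Motivations}
Li, Liu, Mou and Wu \cite[Theorems 3.9 and 4.2]{LLMW} proved that \eqref{master} has a unique global weak solution under Assumptions \ref{A1}--\ref{A4} below, with one further hypothesis in the displacement case. They also compared their notion with the other two \cite[Proposition 5.3 and Theorem 5.10]{LLMW}.

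Theirs is the only proof we know. It patches together local solutions of the Pontryagin forward-backward system (FBSDE), with a separate a priori estimate for each monotonicity condition. The data are then mollified on the Wasserstein space, so that the classical theory of \cite{LLMS} applies. That theory is used twice: to improve a $\mathrm W_2$-estimate to a $\Wone$-estimate, and to obtain the weak formulation by a passage to the limit. Since the statement involves no derivative in the measure, it is natural to ask for a proof that involves none.

\subsection{Our contributions}
We give such a proof; the main result is Theorem \ref{main}. No result on mean field games or on coupled FBSDEs is used. Besides standard SDE theory, the proof needs only the two facts stated in Section \ref{tools}.

\subsubsection{The Pontryagin system}
Suppose that a fraction $\theta$ of the population optimizes and the rest is prescribed. Both monotonicity conditions are preserved, and Proposition \ref{key} bounds the distance between two approximate equilibria by their consistency errors, uniformly in $\theta$. Uniqueness is immediate, and existence follows by raising $\theta$ from $0$ to $1$.

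The $\Wone$-estimate comes from the same proposition. Change the initial positions from $\xi^2$ to $\xi^1$ while freezing the measure flow. Each trajectory moves by at most $C|\xi^1-\xi^2|$, so the result is an approximate equilibrium with error $C\E|\xi^1-\xi^2|$.

The method of continuation for FBSDEs is due to Hu--Peng \cite{HP} and Peng--Wu \cite{PW}, and was applied to mean field games in \cite{ARY,CDLL}. What we add is the choice of parameter and the estimate that goes with it. The Lasry--Lions case of that estimate quantifies the usual uniqueness proof \cite{LL,CD}, and the displacement case uses monotonicity on the space of controls, as in \cite{Mey26}. We remove $\lambda$ by the transformation of \cite{BM}, as \cite{LLMW} does. For smooth data, related improvements from $L^2$ to $L^1$ are obtained by linearization in \cite{GMMZ,LLLM}.

\subsubsection{Non-smooth solutions}
Proposition \ref{char} says that a Lipschitz field $U$ is a vectorial weak solution exactly when it is the gradient of the cost of its own feedback, and exactly when it decouples the FBSDE. This needs Assumptions \ref{A1}--\ref{A3} but no monotonicity, and it transfers both existence and uniqueness to \eqref{master}. The proof combines three known devices: translation by the noise \cite{CDLL,CS} (justified as in \cite{Yan}), representation of the value along uncontrolled paths \cite{MZ24}, and the verification argument of control theory.

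For $\sigma=0$ and under the same three assumptions, Theorem \ref{mono} gives the comparison with monotone solutions. For the implication from Lipschitz to monotone solutions, see also \cite[Lemma 3.5]{Mey25} and \cite[Section 10.4]{Ber26}. The converse is proved in \cite{LLMW} for monotone data, by doubling variables in a Hilbert space. We instead observe that the defining inequality is linear once $U$ is given, and reduce it to the heat equation in $\R^d$. We do not treat the good and weak viscosity solutions of \cite{MZ24}, which \cite{LLMW} discusses informally.

\subsection*{Organization}
Section 2 fixes the setting and Section 3 solves the FBSDE. Section 4 completes the proof of the main theorem. Section 5, which that proof does not need, treats the other notions of solution.

\section{Preliminaries}
\subsection{Probability spaces and function spaces}
We use the setting of \cite{LLMW}. The space $(\Omega,\mathbb F,\mathbb P)$ is the completed product of $(\Omega_0,\mathbb F^0,\mathbb P_0)$ and $(\Omega_1,\mathbb F^1,\mathbb P_1)$, which carry $d$-dimensional Brownian motions $B^0$ and $B$. The filtration $\mathbb F^0$ is generated by $B^0$, and $\mathbb F^1$ by $B$ and an atomless $\sigma$-algebra $\mathcal F^1_0$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. The symbols $\E^0$ and $\Law^0$ denote expectation and law with $\omega^0$ frozen, that is, given the common noise. Set
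\[
N^t_s=\sigma(B_s-B_t)+\sigma_0(B^0_s-B^0_t).
\]

The spaces $\Pp$ of probability measures with finite second moment always carry the distance $\Wone$, and $M_1(\mu)=\int|x|\,\mu(\mathrm dx)$. Let $\Theta=[0,T]\times\R^d\times\Pp(\R^d)$. The class $C^0_{Lip}$ consists of the continuous maps $\Theta\to\R^d$ that are Lipschitz in $(x,\mu)$ uniformly in $t$. The class $C^{0,1}_{Lip}$ consists of the continuous $V:\Theta\to\R$ with $\partial_xV\in C^0_{Lip}$.

We write $\Delta X=X^1-X^2$, and similarly for other pairs. The positive constants $c,C$ depend on $T$ and the data, and in Sections 4 and 5 also on the given field $U$.

\subsection{The Pontryagin system}
The data are a running cost $L(x,a,\rho)$ on $\R^{2d}\times\Pp(\R^{2d})$ and a terminal cost $G(x,\mu)$ on $\R^d\times\Pp(\R^d)$. The Hamiltonian is $H(x,p,\rho)=\inf_a\{p\cdot a+L(x,a,\rho)\}$. Given an $\mathbb F^0$-progressive flow $\rho_s$ with first marginal $\mu_s$, and $\eta\in\Lt(\mathcal F_{t_0})$, consider
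\begin{equation}\label{FB}
\begin{aligned}
X_t&=\eta+\int_{t_0}^t\partial_pH(X_s,Y_s,\rho_s)\dd s+N^{t_0}_t,\\
Y_t&=\E_t\Big[\partial_xG(X_T,\mu_T)+\int_t^T\partial_xH(X_s,Y_s,\rho_s)\dd s\Big].
\end{aligned}
\end{equation}
Solutions are continuous and adapted, with square-integrable supremum. By martingale representation, the second line is the usual backward SDE. The McKean--Vlasov system is \eqref{FB} together with
\begin{equation}\label{MKV}
\eta=\xi,\qquad\rho_s=\Law^0\big(X_s,\partial_pH(X_s,Y_s,\rho_s)\big).
\end{equation}
We denote its solution by $(X^\xi,Y^\xi)$. The solution of \eqref{FB} with the same flow $\rho$ and another initial state $\eta$ is $(X^{\xi,\eta},Y^{\xi,\eta})$.

\subsection{Assumptions and monotonicity conditions}
\begin{assumption}\label{A1}
The derivatives $\partial_xG$, $\partial_xL$, $\partial_aL$ exist and are Lipschitz in all their variables.
\end{assumption}
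\begin{assumption}\label{A2}
$G$ and $L$ are continuous, $|G|\le C(1+|x|^2+M_1(\mu)^2)$, and $|L|\le C(1+|x|^2+|a|^2+M_1(\rho)^2)$.
\end{assumption}
In the next two assumptions, $Z^i=(X^i,\alpha^i)$ are arbitrary square-integrable random vectors in $\R^{2d}$, with $\rho^i=\Law(Z^i)$ and $\mu^i=\Law(X^i)$.
\begin{assumption}\label{A3}
There are $0\le c_1<c_0$ such that $L-\frac{c_0}2|a|^2$ is convex in $a$ and
\[
|\partial_aL(x,a,\rho^1)-\partial_aL(x,a,\rho^2)|\le C\E|\Delta X|+c_1\E|\Delta\alpha|\qquad\text{for all }x,a.
\]
\end{assumption}
\begin{assumption}\label{A4}
One of the following holds.

(LL) The functions $G(\cdot,\mu)$ and $L(\cdot,\cdot,\rho)$ are convex, and
\[
\int\big(G(\cdot,\mu^1)-G(\cdot,\mu^2)\big)\dd(\mu^1-\mu^2)\ge0,\qquad
\int\big(L(\cdot,\rho^1)-L(\cdot,\rho^2)\big)\dd(\rho^1-\rho^2)\ge0 .
\]

(D) For some $\lambda\ge0$, with $\nabla L=(\partial_xL,\partial_aL)$,
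\begin{align*}
\E\big[\big(\partial_xG(X^1,\mu^1)-\partial_xG(X^2,\mu^2)\big)\cdot\Delta X\big]&\ge-\lambda\E|\Delta X|^2,\\
\E\big[\big(\nabla L(Z^1,\rho^1)-\nabla L(Z^2,\rho^2)\big)\cdot\Delta Z\big]&\ge2\lambda\E[\Delta X\cdot\Delta\alpha].
\end{align*}
\end{assumption}
These are the hypotheses of \cite[Theorem 4.2]{LLMW}, except that we do not need the bound on $\partial_aL(0,\cdot,\rho)^{-1}$ imposed there in case (D). Under Assumptions \ref{A1} and \ref{A3}, convex duality gives
\begin{equation}\label{dual}
a=\partial_pH(x,p,\rho)\iff p+\partial_aL(x,a,\rho)=0,\qquad\text{and then }\ \partial_xH(x,p,\rho)=\partial_xL(x,a,\rho).
\end{equation}
In particular $\partial_pH$ and $\partial_xH$ are Lipschitz.

\subsection{The fixed-point map}
The next lemma is known \cite{LLMW,LLLM}. We include its short proof.
\begin{lemma}\label{Phi}
Let Assumptions \ref{A1} and \ref{A3} hold. For square-integrable $X,Y$, the equation $\rho=\Law(X,\partial_pH(X,Y,\rho))$ has a unique solution $\rho=\Phi(\Law(X,Y))$ in $\Pp(\R^{2d})$, and $\Phi$ is Lipschitz.
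\end{lemma}
\begin{proof}
By \eqref{dual} and Assumption \ref{A3}, the variables $\beta^i=\partial_pH(X^i,Y^i,\Law(X^i,\alpha^i))$ satisfy
\[
|\Delta\beta|\le C\big(|\Delta X|+|\Delta Y|+\E|\Delta X|\big)+\frac{c_1}{c_0}\E|\Delta\alpha| .
\]
For fixed $(X,Y)$, the map $\alpha\mapsto\beta$ is therefore a contraction on the square-integrable functions of $(X,Y)$. Its fixed points correspond to the solutions $\rho$. For two fixed points, taking expectations gives $\E|\Delta\alpha|\le C\E[|\Delta X|+|\Delta Y|]$.
\end{proof}

\subsection{Two facts from stochastic analysis}\label{tools}
\emph{The It\^o--Wentzell formula} \cite[Theorem 1.1]{Krylov}. Let $\mathrm dw=g\dd s+p\cdot\mathrm dB+q\cdot\mathrm dB^0$ in the sense of distributions on $\R^d$. Assume that for every $\varphi\in C_c^\infty$ and $R>0$, with $\varphi_y=\varphi(\cdot-y)$, the process
$\sup_{|y|\le R}\big(|\langle g,\varphi_y\rangle|+|\langle p,\varphi_y\rangle|^2+|\langle q,\varphi_y\rangle|^2\big)$
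is a.s.\ integrable in time. If $\mathrm dy_s=\kappa\dd B_s+\kappa_0\dd B^0_s$ with constants $\kappa,\kappa_0$, then the differential of $w_s(\cdot+y_s)$ is
\begin{equation}\label{IW}
\Big[g+\frac{\kappa^2+\kappa_0^2}2\tr\partial_{xx}w+\kappa\dv p+\kappa_0\dv q\Big]\mathrm ds+(p+\kappa\partial_xw)\cdot\mathrm dB+(q+\kappa_0\partial_xw)\cdot\mathrm dB^0,
\end{equation}
with all coefficients evaluated at $\cdot+y_s$.

\emph{Uniqueness for linear Fokker--Planck equations.} Let $\beta(s,x)$ be measurable and uniformly Lipschitz in $x$, with $\int|\beta(s,0)|\dd s<\infty$. Let $m$ be a weakly continuous probability solution of $\partial_sm=\frac{\sigma^2}2\tr\partial_{xx}m-\dv(\beta m)$ with $\int M_1(m_s)\dd s<\infty$. Then $m_s$ is the law at time $s$ of the solution of $\mathrm dX=\beta(s,X)\dd s+\sigma\dd B$ with the same initial law. This is the superposition principle \cite[Theorem 2.5]{Trevisan} combined with uniqueness for Lipschitz SDEs.

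\section{Well-posedness of the FBSDE}
In this section Assumptions \ref{A1}--\ref{A4} hold, and $\lambda=0$ in case (LL). To treat running and terminal costs together, we equip $[t_0,T]$ with the measure $\tau=\mathrm ds+\delta_T$. For $z=(x,a)$ and $\rho$ with first marginal $\mu$, set
\[
F_s(z,\rho)=L(x,a,\rho)-\lambda x\cdot a\quad(s<T),\qquad F_T(z,\rho)=G(x,\mu)+\frac\lambda2|x|^2 .
\]
Let $\nabla F_s$ be the gradient in $z$. In case (LL), each $F_s$ is convex in $z$ and satisfies the same inequality as $L$. Condition (D) says that, for each $s$,
\begin{equation}\label{DF}
\E\big[\big(\nabla F_s(Z^1,\Law(Z^1))-\nabla F_s(Z^2,\Law(Z^2))\big)\cdot\Delta Z\big]\ge0 .
\end{equation}

Let $\mathcal S$ be the Hilbert space of progressive $\R^{2d}$-valued processes with norm $\|S\|^2=\E\int|S_s|^2\dd\tau$. An \emph{environment} is an $\mathbb F^0$-progressive flow $\rho$ in $\Pp(\R^{2d})$ with $\E\int M_1(\rho_s)^2\dd\tau<\infty$. Put
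\[
\dist(\rho^1,\rho^2)^2=\E\int\Wone(\rho^1_s,\rho^2_s)^2\dd\tau,\qquad\text{so that}\qquad\dist\big(\Law^0(S^1),\Law^0(S^2)\big)\le\|\Delta S\|.
\]
A \emph{control} is a square-integrable progressive process $\alpha$, with the convention $\alpha_T=0$. Given $\eta\in\Lt(\mathcal F_{t_0})$, it defines the state $X_t=\eta+\int_{t_0}^t\alpha_s\dd s+N^{t_0}_t$ and the \emph{pair} $S=(X,\alpha)\in\mathcal S$. Its cost and adjoint in the environment $\rho$ are
\[
J(\alpha,\rho)=\E\int F_s(S_s,\rho_s)\dd\tau,\qquad Y_t=\E_t\Big[\partial_xG(X_T,\mu_T)+\int_t^T\partial_xL(S_s,\rho_s)\dd s\Big].
\]
For any two pairs, $\Delta X_t=\Delta\eta+\int_{t_0}^t\Delta\alpha_s\dd s$. The product rule for $(Y+\lambda X)\cdot\Delta X$ thus gives
\begin{equation}\label{adj}
\E_{t_0}\int\nabla F_s(S_s,\rho_s)\cdot\Delta S_s\dd\tau=(Y_{t_0}+\lambda\eta)\cdot\Delta\eta+\E_{t_0}\int_{t_0}^T\big(Y_s+\partial_aL(S_s,\rho_s)\big)\cdot\Delta\alpha_s\dd s .
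\end{equation}
This identity holds for every $\lambda$ and does not use Assumption \ref{A4}.

We first turn monotonicity into coercivity. The case $\theta=0$ of the proof recovers the known fact that displacement monotonicity implies convexity \cite{GMMZ,MM}.

\begin{lemma}\label{coer}
On any probability space, let $S^i=(X^i,\alpha^i)$, $i=1,2$, be square-integrable processes with $\alpha^i_T=0$ and $\Delta X_t=\Delta X_{t_0}+\int_{t_0}^t\Delta\alpha_s\dd s$. Let $\nu$ be a deterministic environment, $\theta\in[0,1]$, and $m^i_s=\theta\Law(S^i_s)+(1-\theta)\nu_s$. If $\theta=0$ or (D) holds, then
\[
\E\int|\Delta S_s|^2\dd\tau\le C\,\E\Big[|\Delta X_{t_0}|^2+\int\big(\nabla F_s(S^1_s,m^1_s)-\nabla F_s(S^2_s,m^2_s)\big)\cdot\Delta S_s\dd\tau\Big],
\]
with $C$ independent of $\theta$ and $\nu$.
\end{lemma}
\begin{proof}
Let $D_s$ be the expectation of the last integrand. We claim that $D_s\ge0$. In case (LL) we have $\theta=0$, and this is convexity. In case (D), take an event $A$ of probability $\theta$ and a variable $\zeta$ with law $\nu_s$, independent of each other and of $(S^1_s,S^2_s)$. Then \eqref{DF} for $Z^i=S^i_s1_A+\zeta1_{A^c}$ reads $\theta D_s\ge0$. This proves the claim for $\theta>0$, and by continuity for $\theta=0$.

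For $s<T$, Assumptions \ref{A1} and \ref{A3} and Young's inequality give
\[
D_s\ge(c_0-c_1)\E|\Delta\alpha_s|^2-C\big(\E|\Delta X_s|^2\,\E|\Delta S_s|^2\big)^{1/2}\ge c\,\E|\Delta\alpha_s|^2-C\E|\Delta X_s|^2 .
\]
Insert the resulting bound on $\E|\Delta\alpha_s|^2$ in $\E|\Delta X_t|^2\le2\E|\Delta X_{t_0}|^2+2T\int_{t_0}^t\E|\Delta\alpha_s|^2\dd s$. Since $D\ge0$, Gronwall's lemma bounds $\sup_t\E|\Delta X_t|^2$, and then $\int\E|\Delta\alpha_s|^2\dd s$, by $C(\E|\Delta X_{t_0}|^2+\int D\dd\tau)$.
\end{proof}

For $\theta=0$ the lemma can be applied to a single $\omega$. This settles the problem of one player.

\begin{lemma}\label{one}
For every environment $\rho$ and $\eta\in\Lt(\mathcal F_{t_0})$, system \eqref{FB} has a unique solution. We call $S=(X,\alpha)$, with $\alpha=\partial_pH(X,Y,\rho)$ on $[t_0,T)$, the \emph{response} to $\rho$ from $\eta$. Every pair $S'=(X',\alpha')$ from $\eta$ satisfies
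\begin{equation}\label{gap}
J(\alpha',\rho)\ge J(\alpha,\rho)+c\|S'-S\|^2 .
\end{equation}
For two sets of data $(\eta^i,\rho^i)$ we have, almost surely,
\begin{align}
|\Delta Y_{t_0}|^2&\le C|\Delta\eta|^2+C\,\E_{t_0}\int\Wone(\rho^1_s,\rho^2_s)^2\dd\tau,\label{Ylip}\\
|\Delta S_s|&\le C|\Delta\eta|\qquad\text{for all $s$, if }\rho^1=\rho^2.\label{path}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{adj}, the gradient of $J(\cdot,\rho)$ on the Hilbert space of controls is $Y+\partial_aL(S,\rho)$. By \eqref{dual}, its zeros correspond to the solutions of \eqref{FB}. Lemma \ref{coer} with $\theta=0$ shows that the continuous functional $J(\cdot,\rho)$ is strongly convex. It therefore has exactly one critical point, which satisfies \eqref{gap}.

Put $A^2=\E_{t_0}\int|\Delta S_s|^2\dd\tau$ and $e^2=\E_{t_0}\int\Wone(\rho^1_s,\rho^2_s)^2\dd\tau$. The formula for the adjoint gives $|\Delta Y_{t_0}|\le C(A+e)$, and \eqref{adj} gives
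\[
\E_{t_0}\int\big(\nabla F_s(S^1_s,\rho^1_s)-\nabla F_s(S^2_s,\rho^2_s)\big)\cdot\Delta S_s\dd\tau=(\Delta Y_{t_0}+\lambda\Delta\eta)\cdot\Delta\eta .
\]
Replacing $\rho^2$ by $\rho^1$ changes the left side by at most $CAe$. Lemma \ref{coer} with $\theta=0$ then yields
$A^2\le C(|\Delta\eta|^2+(A+e)|\Delta\eta|+Ae)$. Hence $A\le C(|\Delta\eta|+e)$, and \eqref{Ylip} follows.

If $\rho^1=\rho^2$, apply \eqref{Ylip} with initial time $s$ to get $|\Delta Y_s|\le C|\Delta X_s|$. Thus $|\Delta\alpha_s|\le C|\Delta X_s|$, and Gronwall's lemma gives \eqref{path}.
\end{proof}

The next proposition is the estimate for approximate equilibria.

\begin{proposition}\label{key}
There is a constant $C_*$ with the following property. Let $S^1,S^2$ be the responses to $\rho^1,\rho^2$ from the same initial state. Let $\nu$ be an environment, $\theta\in[0,1]$, and $m^i=\theta\Law^0(S^i)+(1-\theta)\nu$. Then
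\[
\|S^1-S^2\|\le C_*\big(\dist(\rho^1,m^1)+\dist(\rho^2,m^2)\big).
\]
\end{proposition}
\begin{proof}
Let $e=\dist(\rho^1,m^1)+\dist(\rho^2,m^2)$. It suffices to prove that $\|\Delta S\|^2\le Ce\|\Delta S\|$.

\emph{Case (D).} Since $\Delta\eta=0$, \eqref{adj} gives $\E\int\nabla F_s(S^i_s,\rho^i_s)\cdot\Delta S_s\dd\tau=0$ for $i=1,2$. We apply Lemma \ref{coer} with $\omega^0$ frozen, and then replace $m^i$ by $\rho^i$:
\[
\|\Delta S\|^2\le C\,\E\int\big(\nabla F_s(S^1_s,m^1_s)-\nabla F_s(S^2_s,m^2_s)\big)\cdot\Delta S_s\dd\tau\le Ce\|\Delta S\| .
\]

\emph{Case (LL).} Let $K(\rho)=J(\alpha^2,\rho)-J(\alpha^1,\rho)$. Integrating $\nabla F$ along the segment from $S^1$ to $S^2$ shows that $|K(\rho)-K(\rho')|\le C\|\Delta S\|\,\dist(\rho,\rho')$. Moreover $K(m^1)\le K(m^2)$. This is trivial for $\theta=0$, and for $\theta>0$ we have
\[
K(m^1)-K(m^2)=-\frac1\theta\,\E\iint\big(F_s(z,m^1_s)-F_s(z,m^2_s)\big)(m^1_s-m^2_s)(\mathrm dz)\dd\tau\le0 .
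\]
Using \eqref{gap} twice, we obtain $2c\|\Delta S\|^2\le K(\rho^1)-K(\rho^2)\le Ce\|\Delta S\|$.
\end{proof}

\begin{theorem}\label{fbsde}
Let Assumptions \ref{A1}--\ref{A4} hold.

(i) For all $t_0\in[0,T]$ and $\xi,\eta\in\Lt(\mathcal F_{t_0})$, the solutions $(X^\xi,Y^\xi)$ and $(X^{\xi,\eta},Y^{\xi,\eta})$ exist and are unique.

(ii) There is $U\in C^0_{Lip}$ such that all these solutions satisfy $Y^{\xi,\eta}_t=U(t,X^{\xi,\eta}_t,\Law^0(X^\xi_t))$.

(iii) $|U(t,x,\mu)-U(t_0,x,\mu)|\le C(1+|x|+M_1(\mu))\sqrt{t-t_0}$ for $t_0\le t\le T$.
\end{theorem}
\begin{proof}
\emph{Step 1: existence and uniqueness.} A solution of \eqref{FB}--\eqref{MKV} amounts to an \emph{equilibrium}, that is, a pair $S$ which is the response to $\Law^0(S)$ from $\xi$. More generally, let $\mathsf P(\theta,\nu)$ be the problem of finding $S$ which is the response to $\theta\Law^0(S)+(1-\theta)\nu$ from $\xi$. It has at most one solution by Proposition \ref{key}, and Lemma \ref{one} solves it for $\theta=0$.

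Fix $\varepsilon=1/n$ with an integer $n\ge2C_*$. Suppose that $\theta\le1-\varepsilon$ and that $\mathsf P(\theta,\nu)$ is solvable for every $\nu$. Given $\nu$ and $R\in\mathcal S$, there is then a unique $S=\mathcal TR$ which is the response to
\[
\theta\Law^0(S)+\varepsilon\Law^0(R)+(1-\theta-\varepsilon)\nu .
\]
Apply Proposition \ref{key} to $\mathcal TR^1$ and $\mathcal TR^2$, with the prescribed part of the population built from $R^1$. The first error vanishes, and the second is at most $\varepsilon\|\Delta R\|$ by convexity of $\Wone$. So $\mathcal T$ is a contraction, and its fixed point solves $\mathsf P(\theta+\varepsilon,\nu)$. After $n$ steps we reach $\theta=1$. Together with Lemma \ref{one}, this proves (i).

\emph{Step 2: the $\Wone$-estimate.} Let $S^i$ be the equilibrium from $\xi^i$ and $\rho^i=\Law^0(S^i)$. Let $\widehat S$ be the response to $\rho^2$ from $\xi^1$. By \eqref{path},
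\[
\Wone\big(\rho^2_s,\Law^0(\widehat S_s)\big)\le\E^0|S^2_s-\widehat S_s|\le C\,\E^0|\Delta\xi| .
\]
Proposition \ref{key} with $\theta=1$ gives $\dist(\rho^1,\Law^0(\widehat S))\le\|S^1-\widehat S\|\le C_*\dist(\rho^2,\Law^0(\widehat S))$. By the triangle inequality, $\dist(\rho^1,\rho^2)^2\le C\E[(\E^0|\Delta\xi|)^2]$. Hence \eqref{Ylip} yields
\begin{equation}\label{W1}
\E\big|Y^{\xi^1,\eta^1}_{t_0}-Y^{\xi^2,\eta^2}_{t_0}\big|^2\le C\,\E\big[|\Delta\eta|^2+(\E^0|\Delta\xi|)^2\big].
\end{equation}

\emph{Step 3: the decoupling field.} Let $\xi\in\Lt(\mathcal F^1_{t_0})$ have law $\mu$. Step 1 can be carried out on the canonical space of $(\xi,B-B_{t_0},B^0-B^0_{t_0})$, and the result pulls back to a solution on $\Omega$. By uniqueness, $\rho$ is a functional of the increments of $B^0$ after $t_0$ that depends on $\xi$ only through $\mu$. In the same way, $Y^{\xi,x}$ is adapted to the increments of $(B,B^0)$. Thus $U(t_0,x,\mu):=Y^{\xi,x}_{t_0}$ is well defined and deterministic. Taking an optimal coupling in \eqref{W1} shows that $U$ is Lipschitz in $(x,\mu)$, uniformly in $t_0$.

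We claim that $Y^{\xi,\eta}_{t_0}=U(t_0,\eta,\Law^0(\xi))$ for all $\xi,\eta\in\Lt(\mathcal F_{t_0})$. Suppose first that $\eta$ takes finitely many values and $\xi=\sum_k1_{A_k}\xi_k$, where $(A_k)$ is a finite partition in $\mathcal F^0_{t_0}$ and $\xi_k\in\Lt(\mathcal F^1_{t_0})$. Then the claim follows by pasting the corresponding solutions and using uniqueness. Such data are dense, and both sides are continuous in $\Lt$ by \eqref{W1}, so the claim holds. Applying it to the restrictions of the solutions to $[t,T]$ gives the identity in (ii). With $\eta=\xi$, this covers $(X^\xi,Y^\xi)$.

\emph{Step 4: regularity in time.} The solution $(X,Y)$ with $t_0=0$ and $\xi=0$ gives $|U(t,0,\delta_0)|\le\E|Y_t|+C\E|X_t|\le C$. So $U$ has linear growth. Now take $\xi\in\Lt(\mathcal F^1_{t_0})$ with law $\mu$. By Step 3 and Lemma \ref{Phi}, the integrands in \eqref{FB} are bounded by $C(1+|X_s|+M_1(\mu_s))$. Gronwall's lemma, applied to $M_1(\mu_s)=\E^0|X^\xi_s|$ and then to $|X^{\xi,x}_s|$, gives
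\begin{equation}\label{Lam}
\sup_s\big(|X^{\xi,x}_s|+M_1(\mu_s)\big)\le C\Lambda,\qquad\Lambda:=1+|x|+M_1(\mu)+\sup_{s\le T}\big(|B_s|+|B^0_s|\big).
\end{equation}
Consequently $\E[|X^{\xi,x}_t-x|+\Wone(\mu_t,\mu)]\le C\sqrt{t-t_0}\,\E\Lambda$. The backward equation gives
\[
\big|U(t_0,x,\mu)-\E U(t,X^{\xi,x}_t,\mu_t)\big|\le C(t-t_0)\E\Lambda .
\]
These two bounds prove (iii), and hence the continuity of $U$.
\end{proof}

\section{Weak solutions}
Until Theorem \ref{main}, only Assumptions \ref{A1}--\ref{A3} are in force, and $U$ is an arbitrary element of $C^0_{Lip}$. Put $\rho(t,\mu)=\Phi((id,U(t,\cdot,\mu))\#\mu)$, and define on $\Theta$
\[
b=\partial_pH(x,U,\rho),\qquad f=\partial_xH(x,U,\rho),\qquad h=H(x,U,\rho),\qquad\ell=h-U\cdot b=L(x,b,\rho).
\]
Then $b,f\in C^0_{Lip}$, and $h,\ell$ are continuous with quadratic growth in $|x|+M_1(\mu)$. Also $h$ is locally Lipschitz in $x$, with $|\partial_xh|\le C(1+|x|+M_1(\mu))$.

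Given $(t,x,\mu)\in\Theta$ and $\xi\in\Lt(\mathcal F^1_t)$ with law $\mu$, consider the Lipschitz equations
\begin{equation}\label{SDE}
X_s=\xi+\int_t^sb(r,X_r,\mu_r)\dd r+N^t_s,\quad\mu_s=\Law^0(X_s);\qquad X^x_s=x+\int_t^sb(r,X^x_r,\mu_r)\dd r+N^t_s .
\end{equation}
They have unique solutions. By Gronwall's lemma, $(X^x_s,\mu_s)$ satisfies \eqref{Lam} and is pathwise continuous in $(s,t,x,\mu)$. By dominated convergence, the following functions are continuous on $\Theta$:
\begin{align*}
U^\sharp(t,x,\mu)&=\E\Big[\partial_xG(X^x_T,\mu_T)+\int_t^Tf(s,X^x_s,\mu_s)\dd s\Big],\\
V^U(t,x,\mu)&=\E\Big[G(X^x_T,\mu_T)+\int_t^T\ell(s,X^x_s,\mu_s)\dd s\Big],\\
\overline V{}^U(t,x,\mu)&=\E\Big[G(x+N^t_T,\mu_T)+\int_t^Th(s,x+N^t_s,\mu_s)\dd s\Big].
\end{align*}
Here $V^U$ is the cost of the feedback $b$, and $\overline V{}^U$ is Duhamel's formula with source $h$. Both have quadratic growth. By the Markov property of \eqref{SDE}, the three formulas remain valid for starting data $(s,\eta,\mu_s)$ with $\eta\in\Lt(\mathcal F_s)$, provided $\E$ is replaced by $\E_s$.

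The weak formulation concerns the following equations on $[t,T]$:
\begin{align}
\mathrm d\mu_s&=\Big[\frac{\widehat\sigma^2}2\tr\partial_{xx}\mu_s-\dv\big(b(s,\cdot,\mu_s)\mu_s\big)\Big]\mathrm ds-\sigma_0\partial_x\mu_s\cdot\mathrm dB^0_s,&\mu_t&=\mu,\label{SPDE}\\
\mathrm du^i_s&=-\Big[\frac{\widehat\sigma^2}2\tr\partial_{xx}u^i_s+\sigma_0\dv q^i_s+\partial_{x_i}h_s\Big]\mathrm ds+q^i_s\cdot\mathrm dB^0_s,&u_T&=\partial_xG(\cdot,\mu_T),\label{BSPDE}
\end{align}
where $1\le i\le d$ and $h_s(x)=H(x,u_s(x),\rho(s,\mu_s))$. The unknowns are $\mathbb F^0$-progressive. Almost surely, $\mu_s$ is weakly continuous with $\int M_1(\mu_s)\dd s<\infty$, and $q$ is square-integrable on bounded subsets of $[t,T]\times\R^d$. Both equations are tested against $C_c^\infty(\R^d)$. By the product rule and density, it is equivalent to test against $C_c^{1,2}([0,T]\times\R^d)$.

\begin{definition}[{\cite[Definition 4.1]{LLMW}}]
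(i) A field $U\in C^0_{Lip}$ is a \emph{vectorial weak solution} if it is curl-free in $x$ and, for every $(t,\mu)$, equation \eqref{SPDE} has a solution and every such solution makes $u_s=U(s,\cdot,\mu_s)$ solve \eqref{BSPDE} for some $q$.

(ii) A function $V\in C^{0,1}_{Lip}$ is a \emph{weak solution} of \eqref{master} if $U=\partial_xV$ is a vectorial weak solution and $V=V^U$.
\end{definition}

We shall use the following verification identity. It needs no derivative in $t$ or $\mu$, because it compares two paths driven by the same noise.

\begin{lemma}\label{verif}
Let $w$ be $V^U$ or $\overline V{}^U$, and suppose that $\partial_xw=U$. Let $\mu_s$ be given by \eqref{SDE}, and let $(X',\alpha)$ be any pair starting from some $\eta\in\Lt(\mathcal F_t)$. Then
\[
w(s,X'_s,\mu_s)+\int_t^s\big[h(r,X'_r,\mu_r)-U(r,X'_r,\mu_r)\cdot\alpha_r\big]\dd r
\]
is a martingale.
\end{lemma}
\begin{proof}
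We omit the argument $\mu_r$. Let $(\beta,k)=(b,\ell)$ if $w=V^U$, and $(\beta,k)=(0,h)$ otherwise. In both cases $k+U\cdot\beta=h$.

Take a partition $(t_j)$ of $[s,T]$ with mesh $\varepsilon$. On $[t_j,t_{j+1}]$, let $X^j$ solve $\mathrm dX^j_r=\beta(r,X^j_r)\dd r+\mathrm dN^t_r$ with $X^j_{t_j}=X'_{t_j}$. By the Markov property,
\[
w(t_j,X'_{t_j})=\E_{t_j}\Big[w(t_{j+1},X^j_{t_{j+1}})+\int_{t_j}^{t_{j+1}}k(r,X^j_r)\dd r\Big].
\]
Put $\gamma_r=\alpha_r-\beta(r,X^j_r)$, so that $X'_{t_{j+1}}-X^j_{t_{j+1}}=\int_{t_j}^{t_{j+1}}\gamma_r\dd r$. Since $\partial_xw=U$ is Lipschitz,
\[
w(t_{j+1},X'_{t_{j+1}})-w(t_{j+1},X^j_{t_{j+1}})=\int_{t_j}^{t_{j+1}}\Big[U(t_{j+1},X'_{t_{j+1}})\cdot\gamma_r+O(\varepsilon|\gamma_r|^2)\Big]\mathrm dr .
\]
Summing over $j$ gives
\[
\E_sw(T,X'_T)-w(s,X'_s)=\E_s\sum_j\int_{t_j}^{t_{j+1}}\Big[U(t_{j+1},X'_{t_{j+1}})\cdot\gamma_r-k(r,X^j_r)+O(\varepsilon|\gamma_r|^2)\Big]\mathrm dr .
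\]
The paths $X^j$ are bounded by $C(\Lambda+\sup|X'|)$, which is square-integrable, and $X^j_r-X'_r\to0$ uniformly, a.s., as $\varepsilon\to0$. By dominated convergence, the right side tends to $\E_s\int_t^T[U(r,X'_r)\cdot\alpha_r-h(r,X'_r)]\dd r$.
\end{proof}

\begin{proposition}\label{char}
Let Assumptions \ref{A1}--\ref{A3} hold. For $U\in C^0_{Lip}$, the following are equivalent:
\begin{center}
(a) $U=U^\sharp$;\quad(b) $U=\partial_xV^U$;\quad(c) $U=\partial_x\overline V{}^U$;\quad(d) $U$ is a vectorial weak solution.
\end{center}
\end{proposition}
\begin{proof}
Fix $(t,\mu)$, and write $\rho_s=\rho(s,\mu_s)$ and $\alpha^x_s=b(s,X^x_s,\mu_s)$.

\emph{(a)$\Rightarrow$(b).} By (a), the Markov property and \eqref{dual}, the adjoint of the pair $(X^x,\alpha^x)$ is $Y_s=U(s,X^x_s,\mu_s)$, and $Y+\partial_aL(X^x,\alpha^x,\rho)=0$. The pairs $(X^x,\alpha^x)$ and $(X^{x'},\alpha^{x'})$ differ by at most $C|x-x'|$. Taylor's formula for $L$ and $G$, and \eqref{adj} with $\lambda=0$, give
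\[
V^U(t,x',\mu)-V^U(t,x,\mu)=U(t,x,\mu)\cdot(x'-x)+O(|x'-x|^2).
\]

\emph{(b)$\Rightarrow$(c).} Lemma \ref{verif} with $w=V^U$ and $\alpha=0$ gives $V^U=\overline V{}^U$.

\emph{(c)$\Rightarrow$(a).} We have $h-U\cdot a\le L(x,a,\rho)$, with equality for $a=b$. Apply Lemma \ref{verif} to the pair $(X^x+y,\alpha^x)$, where $y\in\R^d$. This gives
\[
\overline V{}^U(t,x+y,\mu)\le\E\Big[G(X^x_T+y,\mu_T)+\int_t^TL(X^x_s+y,\alpha^x_s,\rho_s)\dd s\Big],
\]
with equality at $y=0$. Both sides are differentiable in $y$, so their gradients at $0$ agree. By \eqref{dual}, this is (a).

\emph{The forward equation.} Before comparing (c) and (d), we check that the flow in \eqref{SDE} is the only solution of \eqref{SPDE}. It is a solution by It\^o's formula. Let $\mu'$ be another, and put $y_s=\sigma_0(B^0_s-B^0_t)$. By \eqref{IW}, for a.e.\ $\omega^0$ the translate $\mu'_s(\cdot+y_s)$ solves the Fokker--Planck equation of Section \ref{tools} with drift $b(s,\cdot+y_s,\mu'_s)$. Hence $\mu'_s=\Law^0(X'_s)$, where $\mathrm dX'_s=b(s,X'_s,\mu'_s)\dd s+\mathrm dN^t_s$ and $X'_t=\xi$. Uniqueness for \eqref{SDE} gives $\mu'_s=\mu_s$.

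Now fix $i$, and put $u_s=U^i(s,\cdot,\mu_s)$, $h_s=h(s,\cdot,\mu_s)$ and
\[
M_s(x)=u_s(x+N^t_s)+\int_t^s\partial_{x_i}h_r(x+N^t_r)\dd r .
\]
This is defined for a.e.\ $x$, and $|M_s(x)|\le C\Lambda$.

\emph{(d)$\Rightarrow$(c).} Apply \eqref{IW} to \eqref{BSPDE} with $(\kappa,\kappa_0)=(\sigma,\sigma_0)$. The second-order terms and the terms in $\dv q$ cancel. Thus $\langle M,\varphi\rangle$ is a local martingale for each $\varphi\in C^\infty_c$, and it is a martingale by the bound on $M$. Equating its expectations at $t$ and $T$ gives
\[
\int U^i(t,x,\mu)\varphi(x)\dd x=-\int\overline V{}^U(t,x,\mu)\,\partial_{x_i}\varphi(x)\dd x .
\]
Since $U$ and $\overline V{}^U$ are continuous, (c) follows.

\emph{(c)$\Rightarrow$(d).} By (c), $U$ is curl-free and $U(T,\cdot,\cdot)=\partial_xG$. By the Markov property,
\[
\overline V{}^U(s,x+N^t_s,\mu_s)+\int_t^sh_r(x+N^t_r)\dd r
\]
is a martingale for each $x$. Its distributional derivative in $x_i$ is $M$, so every $\langle M,\varphi\rangle$ is a martingale. Hence $M$ is a square-integrable martingale with values in $L^2(e^{-|x|}\mathrm dx)$. Representing its coordinates in an orthonormal basis gives $\mathrm dM=\zeta\cdot\mathrm dB+\zeta^0\cdot\mathrm dB^0$, where the components of $\zeta,\zeta^0$ are square-integrable processes in that space.

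We translate back, using \eqref{IW} with $(\kappa,\kappa_0)=(-\sigma,-\sigma_0)$. With $\widehat\zeta_s=\zeta_s(\cdot-N^t_s)$ and $\widehat\zeta^0_s=\zeta^0_s(\cdot-N^t_s)$, we get
\[
\mathrm du=\Big[\frac{\widehat\sigma^2}2\tr\partial_{xx}u-\sigma\dv\widehat\zeta-\sigma_0\dv\widehat\zeta^0-\partial_{x_i}h\Big]\mathrm ds+(\widehat\zeta-\sigma\partial_xu)\cdot\mathrm dB+(\widehat\zeta^0-\sigma_0\partial_xu)\cdot\mathrm dB^0 .
\]
The semimartingale $\langle u,\varphi\rangle$ is $\mathbb F^0$-adapted, hence independent of $B$. So its covariation with $B$ vanishes, and its covariation with $B^0$ is $\mathbb F^0$-adapted. It follows that $\widehat\zeta=\sigma\partial_xu$, and that $q^i:=\widehat\zeta^0-\sigma_0\partial_xu$ has an $\mathbb F^0$-progressive version. Substituting these two relations gives \eqref{BSPDE}.
\end{proof}

\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $T>0$ and $\sigma,\sigma_0\ge0$ be arbitrary. The field $U$ of Theorem \ref{fbsde} is the unique vectorial weak solution. The equilibrium cost $V=V^U$ belongs to $C^{0,1}_{Lip}$, satisfies $\partial_xV=U$, and is the unique weak solution of the master equation \eqref{master}.
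\end{theorem}
\begin{proof}
\emph{Existence.} By Theorem \ref{fbsde}(ii) and Lemma \ref{Phi}, the processes $X^\xi$ and $X^{\xi,x}$ solve \eqref{SDE}. The backward equation at the initial time is then (a). By Proposition \ref{char}, $U$ is a vectorial weak solution and $\partial_xV^U=U$. Since $V^U$ is continuous, it is a weak solution.

\emph{Uniqueness.} Let $U'$ be a vectorial weak solution, and let $X,X^x,\mu_s$ solve \eqref{SDE} for $U'$. By (a) and the Markov property, $(X_s,U'(s,X_s,\mu_s))$ solves \eqref{FB}--\eqref{MKV}, and $(X^x_s,U'(s,X^x_s,\mu_s))$ solves \eqref{FB} with the same flow. Theorem \ref{fbsde}(i) gives $U'=U$. Any weak solution $V'$ therefore satisfies $V'=V^{\partial_xV'}=V^U$.
\end{proof}

\begin{remark}
The integrand $q$ constructed above is bounded, as is the one obtained in \cite{LLMW}. Indeed, for $s'=s+\varepsilon$,
\[
\big|U(s',x+N^t_{s'},\mu_{s'})-U(s',x+N^t_s,\mu_s)\big|\le C\big(|N^s_{s'}|+\E^0|N^s_{s'}|+\varepsilon\Lambda\big),
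\]
and the second term on the left is $\mathcal F_s$-measurable. So the conditional variance of $\langle M_{s'},\varphi\rangle$ given $\mathcal F_s$ is at most $C\varepsilon\|\varphi\|_{L^1}^2$, plus a term with expectation $O(\varepsilon^2)$. Summing over fine partitions gives $|\langle\zeta,\varphi\rangle|+|\langle\zeta^0,\varphi\rangle|\le C\|\varphi\|_{L^1}$ a.e. Taking $\varphi$ in a countable dense set, we conclude that $|q|\le C$.
\end{remark}

\section{Comparison with other notions of solution}
\subsection{Lipschitz solutions}
A \emph{Lipschitz solution}, in the form that \cite[Definition 5.2]{LLMW} gives to the notion of \cite{BLL}, is a curl-free $U\in C^0_{Lip}$ with $U=U^\sharp$. The equivalence of (a) and (d) is therefore the following statement.
\begin{proposition}
Under Assumptions \ref{A1}--\ref{A3}, the Lipschitz solutions are exactly the vectorial weak solutions.
\end{proposition}

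\subsection{Monotone solutions}
Let $\sigma=0$ and $\mathbb K=\Lt(\mathcal F^1_0;\R^d)$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb K$. For $\xi_1,\xi_2\in\mathbb K$, write $\mu=\Law(\xi_1)$ and $\eta=\xi_1-\xi_2$, and set
\[
W=\langle U(t,\xi_1,\mu),\eta\rangle+\frac\lambda2\|\eta\|^2,\qquad Q=\E\big[V(t,\xi_1,\mu)-V(t,\xi_2,\mu)\big].
\]
Test functions $\varphi$ are of class $C^{1,2}$ on $[0,T]\times\mathbb K^2$, with partial gradients $D_1\varphi,D_2\varphi$. We put $\mathcal A\varphi=\partial_t\varphi+\frac{\sigma_0^2}2\sum_jD^2\varphi((e_j,e_j),(e_j,e_j))$, where $(e_j)$ is the canonical basis of $\R^d\subset\mathbb K$.

\begin{definition}[{\cite[Definitions 5.4 and 5.5]{LLMW}}]
Let $U\in C^0_{Lip}$ satisfy
\begin{equation}\label{modulus}
|U(t,x,\mu)-\partial_xG(x,\mu)|\le(1+|x|+M_1(\mu))\,\varpi(T-t)
\end{equation}
for some modulus of continuity $\varpi$. In both parts below, $\rho=\Phi(\Law(\xi_1,P))$.

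(i) $U$ is a \emph{displacement $\lambda$-monotone solution} if it is curl-free and, at every local minimum of $W-\varphi$ with $t<T$,
\[
\mathcal A\varphi+\langle D_1\varphi+D_2\varphi,\partial_pH(\xi_1,P,\rho)\rangle+\langle\partial_xH(\xi_1,P,\rho),\eta\rangle\le0,\qquad P=-D_2\varphi-\lambda\eta .
\]

(ii) A function $V\in C^{0,1}_{Lip}$ with $\partial_xV=U$ and $V(T,\cdot,\cdot)=G$ is a \emph{Lasry--Lions monotone solution} if, at every local minimum of $Q-\varphi$ with $t<T$,
\[
\mathcal A\varphi+\langle D_1\varphi-P,\partial_pH(\xi_1,P,\rho)\rangle+\E\big[H(\xi_1,P,\rho)-H(\xi_2,-D_2\varphi,\rho)\big]\le0,\qquad P=U(t,\xi_1,\mu).
\]
\end{definition}

We need two more classical results. The first is Stegall's principle \cite{Stegall}: a bounded continuous function on a closed ball of a Hilbert space attains its minimum after a linear perturbation of arbitrarily small norm. The second is comparison for the heat equation, combined with the Feynman--Kac formula (see \cite{CIL,FS}). It says that if $\psi,k$ are continuous on $[t_0,t_1]\times\R^d$ and uniformly Lipschitz in $y$, and $\partial_t\psi+\frac{\sigma_0^2}2\tr\partial_{yy}\psi+k\le0$ in the viscosity sense on $(t_0,t_1)\times\R^d$, then
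\begin{equation}\label{heat}
\psi(t_0,0)\ge\E\Big[\psi(t_1,N^{t_0}_{t_1})+\int_{t_0}^{t_1}k(s,N^{t_0}_s)\dd s\Big].
\end{equation}

\begin{theorem}\label{mono}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\sigma=0$.

(i) For any $\lambda\ge0$, a field $U\in C^0_{Lip}$ is a displacement $\lambda$-monotone solution if and only if it is a vectorial weak solution.

(ii) A function $V\in C^{0,1}_{Lip}$ with $V(T,\cdot,\cdot)=G$ is a Lasry--Lions monotone solution if and only if $U=\partial_xV$ is a vectorial weak solution.
\end{theorem}
\begin{proof}
\emph{Step 1: both inequalities are linear.} We use the variables $(\xi,\eta)=(\xi_1,\xi_1-\xi_2)$, in which $D_\xi=D_1+D_2$. Write $\mathbf U(t,\xi)=U(t,\xi,\Law(\xi))$, and define $\mathbf b,\mathbf f$ from $b,f$ in the same way. These $\mathbb K$-valued maps are continuous, and Lipschitz in $\xi$.

Let $w$ be $W$ or $Q$. At a local minimum of $w-\varphi$, differentiation in $\xi_2$ gives $-D_2\varphi=\mathbf U+\lambda\eta$ in the first case, and $-D_2\varphi=U(t,\xi_2,\mu)$ in the second. Both defining inequalities thus take the form
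\begin{equation}\label{lin}
\mathcal A\varphi+\langle D_\xi\varphi,\mathbf b(t,\xi)\rangle+g(t,\xi,\eta)\le0 .
\end{equation}
For $W$ we have $g=\langle\mathbf f,\eta\rangle$, and for $Q$
\[
g=\E\big[h(t,\xi,\mu)-h(t,\xi-\eta,\mu)\big]-\langle\mathbf b,U(t,\xi,\mu)-U(t,\xi-\eta,\mu)\rangle .
\]
Note that $Q=\int_0^1\langle U(t,\xi-r\eta,\mu),\eta\rangle\dd r$. In both cases $w$ and $g$ are continuous, and $w$ is $C\|\eta\|$-Lipschitz in $\xi$. By the Lipschitz continuity of $U$ and Taylor's formula for $H$, there is $C_1$ such that
\begin{equation}\label{taylor}
|w-\langle\mathbf U,\eta\rangle|+|g-\langle\mathbf f,\eta\rangle|\le C_1\|\eta\|^2 .
\end{equation}
Since $\sigma=0$, the solution $X$ of \eqref{SDE} from $\xi\in\mathbb K$ is a continuous $\mathbb K$-valued process on $\Omega_0$, with $\mathrm dX=\mathbf b(s,X)\dd s+\sigma_0\dd B^0$. In the remaining steps, $\mathbf E$ is the expectation on $\Omega_0$.

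\emph{Step 2: weak solutions are monotone solutions.} Assume (a)--(d). Step 4 in the proof of Theorem \ref{fbsde} uses only that $U$ is a Lipschitz decoupling field, so it gives \eqref{modulus}. Moreover $w(s,X_s,\eta)+\int_t^sg(r,X_r,\eta)\dd r$ is an $\mathbb F^0$-martingale. For $W$ this follows from (a). For $Q$, which depends on $V$ only through $U$, take $V=V^U$ and $\alpha_s=\mathbf b(s,X_s)$. Apply Lemma \ref{verif} to the pairs $(X,\alpha)$ and $(X-\eta,\alpha)$, subtract, and take $\E^0$.

Let $w-\varphi$ have a local minimum at $(t,\xi,\eta)$ with $t<T$. Let $\vartheta$ be the minimum of $t+\varepsilon$ and the exit time of $X$ from a fixed small ball around $\xi$. Optional stopping gives
\[
\mathbf E\Big[\varphi(\vartheta,X_\vartheta,\eta)-\varphi(t,\xi,\eta)+\int_t^\vartheta g(s,X_s,\eta)\dd s\Big]\le0 .
\]
Apply It\^o's formula to $\varphi$, divide by $\varepsilon$ and let $\varepsilon\to0$ to obtain \eqref{lin}.

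\emph{Step 3: restriction to $d$ dimensions.} Conversely, assume \eqref{modulus} and \eqref{lin}. By \eqref{taylor}, we may replace $g$ in \eqref{lin} by $\underline g=\langle\mathbf f,\eta\rangle-C_1\|\eta\|^2$, which is $C\|\eta\|$-Lipschitz in $\xi$. Fix $t_0<T$ and $\xi_0,\eta_0\in\mathbb K$. For $y\in\R^d$, put
\[
\gamma_t=\xi_0+\int_{t_0}^t\mathbf b(s,\xi_0)\dd s,\qquad\psi(t,y)=w(t,\gamma_t+y,\eta_0).
\]
We claim that, in the viscosity sense on $(t_0,T)\times\R^d$,
\begin{equation}\label{slice}
\partial_t\psi+\frac{\sigma_0^2}2\tr\partial_{yy}\psi+\underline g(t,\gamma_t+y,\eta_0)\le C\|\eta_0\|\,\|\gamma_t+y-\xi_0\| .
\end{equation}

Let $\phi$ be smooth, and let $\psi-\phi$ have a strict local minimum at $(\bar t,\bar y)$. Write $\xi-\gamma_t=y+z$, where $y\in\R^d$ and $z\in\mathbb K$ has mean zero, and set
\[
\varphi_n(t,\xi,\eta)=\phi(t,y)-n\|z\|^2-n\|\eta-\eta_0\|^2+p_n(t,\xi,\eta).
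\]
By Stegall's principle, we can choose $p_n$ linear, of norm at most $1/n$, so that $w-\varphi_n$ attains its minimum on a fixed small closed ball around $(\bar t,\gamma_{\bar t}+\bar y,\eta_0)$. Comparison with the value at the centre shows that the minimizers satisfy $z\to0$ and $\eta\to\eta_0$. Strictness then gives $(t,y)\to(\bar t,\bar y)$. So they are interior for large $n$, and \eqref{lin} applies. At these points $\|D_\xi\varphi_n\|\le C\|\eta\|$ by the Lipschitz bound on $w$, and the chain rule gives
\[
\mathcal A\varphi_n=\partial_t\phi+\frac{\sigma_0^2}2\tr\partial_{yy}\phi-\langle D_\xi\varphi_n,\mathbf b(t,\xi_0)\rangle+O(1/n).
\]
Insert this in \eqref{lin}, use $\|\mathbf b(t,\xi)-\mathbf b(t,\xi_0)\|\le C\|\xi-\xi_0\|$, and let $n\to\infty$. This proves \eqref{slice}.

\emph{Step 4: monotone solutions are weak solutions.} Let $X$ start from $(t_0,\xi_0)$, and let $t_0\le s\le t_1=t_0+\varepsilon\le T$. Then
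\[
\mathbf E\|X_s-\xi_0\|\le C(1+\|\xi_0\|)\varepsilon^{1/2},\qquad\mathbf E\|X_s-\gamma_s-N^{t_0}_s\|\le C(1+\|\xi_0\|)\varepsilon^{3/2}.
\]
Combining these bounds with \eqref{slice} and \eqref{heat}, we obtain
\[
\mathbf E\Big[w(t_1,X_{t_1},\eta_0)+\int_{t_0}^{t_1}\underline g(s,X_s,\eta_0)\dd s\Big]\le w(t_0,\xi_0,\eta_0)+C\|\eta_0\|(1+\|\xi_0\|)\varepsilon^{3/2}.
\]
Now start $X$ from $(t,\xi)$, and sum this inequality over a partition of $[t,T]$ using the Markov property. The total error vanishes with the mesh. By \eqref{taylor}, we conclude that
\[
\Big\langle\mathbf E\Big[\mathbf U(T,X_T)+\int_t^T\mathbf f(s,X_s)\dd s\Big]-\mathbf U(t,\xi),\ \eta_0\Big\rangle\le C\|\eta_0\|^2\qquad\text{for all }\eta_0\in\mathbb K .
\]
The left side is linear in $\eta_0$, so it vanishes. Since $U(T,\cdot,\cdot)=\partial_xG$ by \eqref{modulus}, this says that $U^\sharp(t,x,\mu)=U(t,x,\mu)$ for $\mu$-a.e.\ $x$. Both functions are continuous and measures of full support are dense, so $U=U^\sharp$ on $\Theta$. Proposition \ref{char} completes the proof.
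\end{proof}

\end{document}
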